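# Tracking Drifting Convex Quadratic Programs with Asymptotically Less Than One Factorization per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract: A controller that keeps a system at a moving constrained optimum must finish its arithmetic within each sampling interval. For dense problems of size $n$, the Dual Cost–Constraint projection (DCC) of Hu and Haddadin uses order $n^3$ operations per sample, the price of a matrix factorization. We show that linearly constrained convex problems can be tracked at a polynomially lower price. Consider convex quadratic programs whose minimizers and multipliers are normalized to the unit ball, and whose matrices and vectors all drift by at most $\delta$ per sample. A randomized controller keeps cost error and constraint violation at most $\delta$, with high probability, using $\tilde O(n^{2.5})$ operations of exact real arithmetic in every sample. Fast matrix multiplication lowers this to $\tilde O(n^{2.19})$. Stiffness and the smallness of $\delta$ enter only through logarithms, and no nondegeneracy is assumed. For fixed, strictly feasible constraints and a fixed positive definite Hessian, the minimizer itself is tracked feasibly to within one sample's drift with $\tilde O(n^{8/3})$ operations. The exponent $2.5$ is optimal among deterministic controllers that access the data through dense matrix–vector products.**

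## 1 Introduction

Hu and Haddadin [1] use the term *real-time barrier* for the limit reached when an optimal action cannot be computed before the plant has moved on. Their answer is DCC, a feedback built from a Hessian-weighted pseudoinverse and its null-space projector. It forms this projector anew in every sample, at about $1.3d^3$ operations for $d$ states. Its tracking guarantee is local, with constants that depend on the instance. This leaves the underlying question open: how much arithmetic does it take to follow a constrained optimum as accurately as the sampling rate permits?

Real-time iterations and prediction–correction schemes [2,3] rely on regularity or conditioning of the solution. Online active-set methods [4] pay for each change of the active set. Splitting methods [5] reuse a factorization, but their iteration counts depend on the geometry of the constraints. Warm-started interior-point methods [6] still solve new Newton systems in every sample. Linear programs can be solved from scratch in essentially the time of one matrix multiplication [7,8]. We know of no earlier method that tracks general linear or quadratic programs polynomially below that cost without paying polynomially for conditioning or accuracy.

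Here we give such a method. A projector formed at a suitable interior point, which we call an *anchor*, remains useful after the active set has changed completely. When it is $T$ samples old, it delivers an answer as accurate as one sample's drift at the price of $\tilde O(T)$ matrix–vector products. Meanwhile, the next projector is prepared in the background. With textbook arithmetic, the cost per sample is $\tilde O(n^2T+n^3/T)$, and $T=\sqrt n$ balances the two terms.

## 2 Results

### 2.1 Problem class

As in [1], the plant is $\dot x=f_{\rm A}(x)+B(x)u$ with $B(x)$ invertible, so it can be steered along any computed sequence of states. At sample $k$, the desired state is a minimizer $\chi_k$ of

$$
\min_{x\in\mathbb R^d}\ \sigma_k(x)\quad\text{subject to}\quad g_k(x):=G_kx+c_k\le0. \tag{1}
$$

There are $m\ge1$ constraints, and $n=d+m$. A linear output equation is written as two inequalities. Unmarked norms are Euclidean or spectral.

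We fix $\omega\in(2,3]$ such that matrices can be multiplied in $O(n^\omega)$ operations. Textbook arithmetic gives $\omega=3$, and $\omega=2.372$ is admissible [9]. The symbol $C$ denotes absolute constants, and $\beta\in(0,\frac12)$ is a failure probability.

### 2.2 Real-time control with drifting data

**Assumptions 1.** The cost is $\sigma_k(x)=\frac12x^\top Q_kx+q_k^\top x$ with $Q_k\succeq0$. For known $0<\delta\le L$:

1. Problem (1) has a minimizer $\chi_k$ and a Lagrange multiplier $\zeta_k$ with $\|\chi_k\|,\|\zeta_k\|\le1$.
2. Each of $Q_k,q_k,G_k,c_k$ has norm at most $L$ and changes by at most $\delta$ in norm between consecutive samples.

Any known bounds on minimizers and multipliers can be rescaled to one. They fix the units in which drift and error are measured. The minimizers may be nonunique and may jump.

**Theorem 1.** *Under Assumptions 1, let $n^{2-\omega}\delta\le\varepsilon\le\delta$. There is a randomized controller that spends $\tilde O(n^\omega)$ operations on the initial data and at most*

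$$
\tilde O\big(n^{(\omega+2)/2}\sqrt{\delta/\varepsilon}\,\big)
$$

*operations in every sample. For each $k$, with probability at least $1-\beta$, its output satisfies*

$$
|\sigma_k(x_k)-\sigma_k(\chi_k)|\le\varepsilon,\qquad \|g_k(x_k)_+\|\le\varepsilon,\qquad \|x_k\|\le C. \tag{2}
$$

*The hidden factors are polynomial in $\log(nL/(\varepsilon\beta))$. The data may depend on earlier outputs.*

For $\varepsilon=\delta$, these errors have the order of the worst-case errors of an exact solver that answers one sample late. The exponent is $2.5$ for $\omega=3$ and $2.186$ for $\omega=2.372$. It is smaller than $\omega$ for every $\omega>2$.

### 2.3 State tracking under fixed constraints

When the constraints are fixed, they can be satisfied exactly, and the cost need not be quadratic. Write $\|x\|_Q^2=x^\top Qx$.

**Assumptions 2.** The constraints do not depend on $k$, and a strictly feasible point is known. The costs are twice continuously differentiable, and a gradient takes $O(n^2)$ operations. For known $Q\succ0$, $\kappa\ge1$ and $\delta>0$:

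1. $\kappa^{-1}Q\preceq\nabla^2\sigma_k\preceq Q$ everywhere.
2. $\|\chi_{k+1}-\chi_k\|_Q\le\delta$ and $\|\nabla\sigma_{k+1}(\chi_k)-\nabla\sigma_k(\chi_k)\|_{Q^{-1}}\le\delta$.
3. A feasible $x_0$ with $\|x_0-\chi_0\|_Q\le\delta$ is given.

**Theorem 2.** *Under Assumptions 2, let $\kappa\le n^{\omega-2}$ and fix a number $K$ of samples. After offline preparation, a randomized controller uses at most*

$$
\tilde O\big(\kappa^{1/3}n^{(2\omega+2)/3}\big)
$$

*operations in every sample. With probability at least $1-\beta$, all outputs $x_k$, $k\le K$, are feasible and satisfy $\|x_k-\chi_k\|_Q\le\delta$. The hidden factor is polynomial in $\log(nK/\beta)$ and does not otherwise depend on the data.*

For $\sigma_k(x)=\frac12\|x-p_k\|_Q^2$ we have $\kappa=1$, however ill-conditioned $Q$ is. Both speed conditions then follow from $\|p_{k+1}-p_k\|_Q\le\delta$. This case includes condensed linear model predictive control with polyhedral input constraints.

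### 2.4 The remaining real-time barrier

A budget of $n^{2.5}$ operations pays for about $\sqrt n$ dense matrix–vector products. Suppose a controller receives $q_k$ and $c_k$, but accesses current and past matrices only through products with them or their transposes. Let all other computation be free.

**Theorem 3.** *In this model, $O(\sqrt n)$ products per sample suffice for a deterministic controller to achieve (2) with $\varepsilon=\delta$ under Assumptions 1. If $N\ge1$, $d\ge33N^2$ and $m=2d$, no deterministic controller achieves this with $N$ products per sample. The lower bound holds even for zero cost and equality constraints only.*

## 3 Discussion

For the problem classes above, one factorization per sample is more than real-time tracking requires. In the model of Theorem 3, inequality constraints add nothing to the order of the worst-case cost, which is already forced by linear equations.

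The results are asymptotic. The constants and logarithmic factors are large, rounding errors are not analyzed, and we claim no practical speedup over DCC. The controller iterates within a fixed budget and is not a closed-form feedback. The nonlinear output equations allowed in [1] are not covered.

Three questions remain open: whether Theorem 1 can be derandomized at the same operation count, whether Theorem 3 extends to randomized controllers, and whether the exponent in Theorem 2 can be lowered.

## 4 Methods

### 4.1 Real-time barrier

We count arithmetic operations, comparisons, square roots, exponentials, logarithms and uniform random draws on real numbers. Inversion and Cholesky factorization take $O(n^\omega)$ operations [10]. Every subroutine is stopped when its budget expires, so randomness affects success but not the operation bound. The cost of applying the plant compensator $B(x)^{-1}$ is not included.

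### 4.2 Anchored projection

At an anchor, the slacks and multipliers of all nearby solutions have total mass $O(m)$ after scaling. A few of them can still be very large, which slows ordinary splitting methods. We therefore measure them by entropy and sample entries of the stored matrices in proportion to the masses involved. One implicit step then costs $\tilde O(n^2)$ operations. The drift enters only through explicit evaluations.

Several ingredients are borrowed. The mass bound is standard in interior-point theory [11]. Lemma 1 adapts the variance-reduced coordinate method of Carmon, Jin, Sidford and Tian [12]. Long interior-point steps with few factorizations are used in [8] for a single linear program, and Lemma 2 is a version of that idea for projections. The outer iteration combines Tseng's splitting [13] with the averaging analysis of mirror-prox [14]. A similar square-root balance appears in lazy-Hessian methods [15]. The lower bound uses Nemirovsky's resisting oracle [16].

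The main new step is Theorem 4, by which one stored projector serves a whole neighborhood of problems, together with its application to drifting matrices.

# Supplementary Information

## S1 Anchored projection – overview

Scalar functions act entrywise, and $\mathbf1$ is the all-ones vector. The notation $0\le a\perp b\ge0$ means $a,b\ge0$ and $a^\top b=0$. In Sections S1 and S2, $\tilde O$ hides only powers of logarithms of the size, the inverse accuracy and $1/\beta$. Failure probabilities are combined by the union bound.

Let $\mathcal P=\{\xi\in\mathbb R^d:A\xi\le b\}$ have $m$ constraints, and let $s(\xi)=b-A\xi$. The duality gap for projecting $p$ onto $\mathcal P$ is

$$
\begin{aligned}
\Gamma_p(\xi,y)&=s(\xi)^\top y+\tfrac12\|\xi-p+A^\top y\|^2\\
&=\tfrac12\|\xi-p\|^2+\tfrac12\|A^\top y\|^2+y^\top(b-Ap).
\end{aligned} \tag{3}
$$

It is the sum of a convex function of $\xi$ and a convex function of $y$.

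**Definition 1 (Anchor).** A pair $(\xi^0,y^0)$ is a *$\gamma$-anchor at $(p,r)$*, where $r>0$, if

$$
s(\xi^0)>0,\qquad s_i(\xi^0)y_i^0\ge r^2/m\ \text{ for all }i,\qquad \Gamma_p(\xi^0,y^0)\le\gamma r^2.
$$

An *anchor* is a $300$-anchor.

By rescaling $\xi$ and each constraint, we can always normalize so that

$$
r^2=m,\qquad s(\xi^0)=\mathbf1,\qquad y^0\ge\mathbf1. \tag{4}
$$

**Theorem 4 (Frozen projector).** *Let an anchor at $(p,r)$ be given. After $O(n^\omega)$ operations that depend only on $\mathcal P$ and the anchor, the following is possible for every monotone, $3$-Lipschitz map $F:\mathbb R^d\to\mathbb R^d$.*

*Suppose some $\xi^*\in\mathcal P$ satisfies*

$$
\langle F(\xi^*),\xi-\xi^*\rangle\ge0\ \text{ for all }\xi\in\mathcal P,\qquad \|\xi^*-F(\xi^*)-p\|\le r. \tag{5}
$$

*Put $\mathcal E(\xi)=\langle F(\xi^*),\xi-\xi^*\rangle+\|\xi-\xi^*\|^2$, and let $\theta\in(0,1]$. Then $O(1/\theta)$ evaluations of $F$ and $\tilde O(n^2/\theta)$ operations produce, with probability at least $1-\beta$, a point $\hat\xi\in\mathcal P$ with $\|\hat\xi-\xi^*\|\le Cr$ and*

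$$
\Big\langle F\Big(\frac{\hat\xi+\xi}2\Big),\hat\xi-\xi\Big\rangle\le\theta r^2
\quad\text{for all }\xi\in\mathcal P\text{ with }\mathcal E(\xi)\le r^2. \tag{6}
$$

The proof is in Section S2.3.

## S2 Realization of the anchored projection

For positive vectors, let $D(a,b)=\sum_i\big(a_i\ln(a_i/b_i)-a_i+b_i\big)$. The inequalities $\ln t\le t-1$ and $D(a,b/2)\ge0$ give, respectively,

$$
D(a,b)\ge\|\sqrt a-\sqrt b\|^2,\qquad D(a,b)\ge\tfrac12\|b\|_1-\|a\|_1. \tag{7}
$$

For $a\ge0$, put $\psi(a)=D(\mathbf1+a,\mathbf1)$. Then $\nabla\psi(a)=\ln(\mathbf1+a)$ and

$$
\psi(a)\le\|a\|_1\ln(1+\|a\|_1). \tag{8}
$$

### S2.1 Entropic complementarity problems

Let $M\in\mathbb R^{n\times n}$ satisfy $M+M^\top\succeq0$. The problem

$$
0\le z\ \perp\ \ln(\mathbf1+z)+Mz-c\ge0 \tag{9}
$$

has a unique solution $z^*$, because its map is continuous, strictly monotone and coercive on the orthant.

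**Lemma 1.** *Suppose $\|M\|\le\Lambda$ and $\|\mathbf1+z^*\|_1\le N$ for known $\Lambda\ge1$ and $N\ge3$. For $\eta\in(0,1)$, a point $z\ge0$ with $\|z-z^*\|\le\eta$ can be found with probability at least $1-\beta$ in $\Lambda^2N^2\operatorname{polylog}(\Lambda N/(\eta\beta))$ operations.*

*Proof.* Shift $z$ by $\mathbf1$ and adjust $c$. Then $z^*\in[1,N]^n$ and $\|z^*\|_1\le N$. The map $R(z)=\ln z+Mz-c$ satisfies

$$
R_i(z^*)(t-z_i^*)\ge0\quad\text{for all }t\ge1. \tag{10}
$$

*Algorithm.* Set $W=32N\ln N$ and $\alpha=1/(240\Lambda^2W^2)$. A run starts at $z=\mathbf1$ and proceeds in epochs. An epoch stores $\bar z=z$ and $M\bar z$, and then makes $\lceil3/\alpha\rceil$ steps.

Each step draws $i$ and $j$ independently from $\pi=(z+\bar z)/\|z+\bar z\|_1$ and forms

$$
\hat R_i=\ln z_i+(M\bar z)_i-c_i+M_{ij}(z_j-\bar z_j)/\pi_j.
$$

It replaces $z_i$ by $z_i\exp(-\alpha\hat R_i/\pi_i)$, clipped to $[1,N]$. The run is aborted if $\|z\|_1>W/2$. With a binary tree of partial sums, a step costs $O(\log N)$ operations.

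*One step.* Write $V=D(z^*,z)$ and $\bar V=D(z^*,\bar z)$, and mark updated quantities by $+$. Let

$$
\Delta_i=\hat R_i-R_i(z^*)=\ln\frac{z_i}{z_i^*}+\big(M(\bar z-z^*)\big)_i+\frac{M_{ij}(z_j-\bar z_j)}{\pi_j},
\qquad \tau=\frac{\alpha\Delta_i}{\pi_i}.
$$

Each of the three terms is at most $\Lambda W$ in absolute value, and $1/\pi_i\le W$. Hence $|\tau|\le1$.

The update is a Bregman proximal step. Its three-point inequality and (10) give

$$
\begin{aligned}
V^+-V&\le-\tau(z_i-z_i^*)+\tau(z_i-z_i^+)-D(z_i^+,z_i)\\
&\le-\tau(z_i-z_i^*)+z_i(e^{-\tau}-1+\tau)\\
&\le-\tau(z_i-z_i^*)+z_i\tau^2,
\end{aligned}
$$

where the second line maximizes over $z_i^+>0$. Since $M$ is monotone,

$$
\mathbb E[\tau(z_i-z_i^*)]=\alpha\langle R(z)-R(z^*),z-z^*\rangle\ge\alpha V.
$$

For the quadratic term, use $z_i/\pi_i\le W$, the bound $|\ln(z_i/z_i^*)|\le|z_i-z_i^*|$, and the fact that columns of $M$ have norm at most $\Lambda$:

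$$
\mathbb E[z_i\tau^2]\le3\alpha^2W\Big(\|z-z^*\|^2+\Lambda^2\|\bar z-z^*\|^2+\Lambda^2W\sum_j\frac{(z_j-\bar z_j)^2}{z_j+\bar z_j}\Big).
$$

By (7), we have $\|z-z^*\|^2\le4NV$ and $\|\bar z-z^*\|^2\le4N\bar V$. The last sum is at most $2\|\sqrt z-\sqrt{\bar z}\|^2\le4(V+\bar V)$. Thus $\mathbb E[z_i\tau^2]\le24\alpha^2\Lambda^2W^2(V+\bar V)$, and

$$
\mathbb EV^+\le(1-0.9\alpha)V+0.1\alpha\bar V. \tag{11}
$$

*One run.* Count $V$ as zero after an abort. By (11), an epoch multiplies its expectation by at most $e^{-2.7}+\frac19<\frac15$. Initially $V\le N\ln N$.

To bound the abort probability, stop the process at the abort instead. By (11), its expected final value within an epoch is at most $1.4\bar V$. At an abort, (7) gives $V\ge W/4-N\ge7N\ln N$. Summing Markov's inequality over the epochs bounds the abort probability by $1.4\cdot\frac54\cdot\frac17=\frac14$.

Consequently, $O(\log(\Lambda N/\eta))$ epochs give error at most $\eta/(16\Lambda^2N^2)$ with probability at least $\frac12$.

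*Selection.* On $[1,N]^n$, the map $R$ is $2\Lambda$-Lipschitz and $1/N$-strongly monotone. Hence $z\mapsto\operatorname{clip}\big(z-R(z)/(4\Lambda^2N)\big)$ is a contraction with factor at most $1-1/(8\Lambda^2N^2)$ and fixed point $z^*$. Its residual lies between $\|z-z^*\|/(8\Lambda^2N^2)$ and $2\|z-z^*\|$. Make $\lceil\log_2(1/\beta)\rceil$ runs and return the result with the smallest residual. ∎

### S2.2 Long-step interior-point iteration

**Lemma 2 (Centering).** *From a $\gamma$-anchor at $(p,r)$ with $\gamma\le1200$, one can compute a pair with $s>0$, $s_iy_i\ge4r^2/m$ for all $i$, and $\Gamma_p\le\frac12(\gamma+258)r^2$. This takes $\tilde O(n^\omega)$ operations and succeeds with probability at least $1-\beta$.*

*Proof.* Normalize as in (4) and translate so that $p=0$. Put $J=(I+AA^\top)^{-1}$. For $a\ge0$, define

$$
w=32\cdot\mathbf1+a,\qquad Y=J(w-b),\qquad X=-A^\top Y,\qquad S=s(X)=w-Y.
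$$

Then $\Gamma_0(X,Y)=S^\top Y$ is a convex quadratic in $a$ with Hessian $2J(I-J)$.

*A comparison point.* Let $\xi^\circ$ minimize $\frac12\|\xi\|^2-256\sum_i\ln s_i(\xi)$. Put $s^\circ=s(\xi^\circ)$ and $y^\circ=256/s^\circ$. Then $\xi^\circ=-A^\top y^\circ$ and $s^\circ+y^\circ\ge32\cdot\mathbf1$. Thus $(\xi^\circ,y^\circ)=(X,Y)$ for some $a^\circ\ge0$, and its gap is $256m$. Both forms of (3) together yield

$$
\|a^\circ\|_1\le\Gamma_0(\xi^0,y^\circ)+\Gamma_0(\xi^\circ,y^0)
=\Gamma_0(\xi^0,y^0)+\Gamma_0(\xi^\circ,y^\circ)\le(\gamma+256)m.
$$

*A penalized problem.* Let $\varphi(t)=e^{t_+}-1-t_+$ and $h=C_1\ln(3m)$, with $C_1$ a large absolute constant. Consider

$$
\Psi(a)=hS^\top Y+\psi(a)+\sum_i\big(\varphi(-hS_i)+\varphi(-hY_i)\big),\qquad a\ge0.
$$

By (8), $\Psi(a^\circ)\le257hm$.

Take any $a$ with $\Psi(a)\le257hm$, and let $\nu\ge0$ be minimal with $S,Y\ge-\nu\mathbf1$. The pair $(X+\nu\xi^0,Y+\nu y^0)/(1+\nu)$ has nonnegative slacks and multipliers, hence a nonnegative gap. Convexity gives $S^\top Y\ge-\nu\gamma m$, so

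$$
\psi(a)+\sum_i\big(\varphi(-hS_i)+\varphi(-hY_i)\big)\le hm(257+\nu\gamma). \tag{12}
$$

The left side is at least $\varphi(h\nu)$, and $\varphi(h\nu)/\nu$ increases with $\nu$. If $\nu\ge\frac14$, then $4\varphi(h/4)\le hm(1028+\gamma)$, which is false for large $C_1$. Hence $\nu<\frac14$. By (12), this sublevel set is bounded, so $\Psi$ has a minimizer $a$.

*Solving it.* At the minimizer, set $a^S=e^{(-hS)_+}-\mathbf1$ and $a^Y=e^{(-hY)_+}-\mathbf1$. The optimality conditions say that $(a,a^S,a^Y)$ solves (9) with a computable $c$ and

$$
M=h\begin{pmatrix}2J(I-J)&J-I&-J\\ I-J&0&0\\ J&0&0\end{pmatrix}.
$$

This matrix is monotone and has norm at most $2h$. For scalar $t\ge0$, we have $t\le\psi(t)+1$ and $e^t-1\le2\varphi(t)+1$. By (12), the solution therefore has mass $O(hm)$, and Lemma 1 applies at cost $\tilde O(m^2)$.

Both $S$ and $Y$ are $1$-Lipschitz in $a$, and both have norm $O(hm)$ at the minimizer. Accuracy $1/(Ch)$ therefore gives a point with

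$$
S,Y\ge-\tfrac12\mathbf1,\qquad S+Y\ge32\cdot\mathbf1,\qquad S^\top Y\le258m.
$$

Return $\frac12(\xi^0+X,\,y^0+Y)$. Its slacks are positive, and its products are at least $\frac14(1+S_i)(1+Y_i)\ge\frac14\cdot\frac12\cdot\frac{67}2>4$. The gap bound follows from convexity. ∎

**Lemma 3 (Construction of anchors).**

1. *At most five centering steps turn an anchor at $(p,r)$ into one at $(p,2r)$, at $(p,r/2)$, or at $(p',r)$ with $\|p'-p\|\le r$.*
2. *Suppose $s(\xi)>0$ and the ball of radius $\varrho\le r$ around $\xi$ lies in $\mathcal P$. Then $O\big(\log(2(r+\|p-\xi\|)/\varrho)\big)$ centering steps give an anchor at $(p,r)$.*

*Proof.* One step gives an anchor at $(p,2r)$. The given pair is already a $1200$-anchor at $(p,r/2)$. It is also a $601$-anchor at $(p',r)$, because $\Gamma_{p'}\le2\Gamma_p+r^2$. Five steps reduce $\gamma$ to at most $258+942/32<300$.

For the second claim, choose $r_0=2^{-j}r\in(\varrho/2,\varrho]$ and set $y_i=r_0^2/(ms_i(\xi))$. Each row satisfies $\varrho\|A_i\|\le s_i(\xi)$, so $\|A^\top y\|\le r_0$. Thus $(\xi,y)$ is an anchor at $(\xi,r_0)$. Double the radius until it is at least $\max\{r,\|p-\xi\|\}$, move the target to $p$, and halve the radius back to $r$. ∎

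### S2.3 Convergence with a frozen projector

*Proof of Theorem 4.* Normalize as in (4), scaling $F$ by the same factor as $\xi$. Translate so that $\xi^0=0$. Then

$$
\mathcal P=\{\xi:A\xi\le\mathbf1\},\qquad \|y^0\|_1+\tfrac12\|A^\top y^0-p\|^2\le300m.
$$

*Step 1: size of the solution.* Put $F_0=F+A^\top y^0$. For all $\xi,\xi'$,

$$
\langle F(\xi'),\xi-\xi'\rangle=\langle F_0(\xi'),\xi-\xi'\rangle+\langle y^0,s(\xi)-s(\xi')\rangle. \tag{13}
$$

By (5), $\|F_0(\xi^*)-\xi^*\|\le C\sqrt m$. Write $s^*=s(\xi^*)$. Since $\mathcal P$ is a polyhedron, there is $y^*\ge0$ with $F(\xi^*)=-A^\top y^*$ and $\langle y^*,s^*\rangle=0$. Taking $\xi'=\xi^*$ and $\xi=0$ in (13) gives

$$
\|y^*\|_1+\langle y^0,s^*\rangle+\|\xi^*\|^2\le300m+C\sqrt m\,\|\xi^*\|.
$$

Hence

$$
\|\xi^*\|^2+\|F_0(\xi^*)\|^2+\langle y^0,s^*\rangle+\|y^*\|_1\le Cm. \tag{14}
$$

Using (13) again, together with $y^0\ge\mathbf1$, we obtain for all $\xi\in\mathcal P$

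$$
\|\xi\|^2+\|F_0(\xi)\|^2+\|s(\xi)\|_1\le C\big(m+\mathcal E(\xi)\big). \tag{15}
$$

*Step 2: lifting.* Let $E$ be the orthogonal projector onto $\{(A^\top y,y):y\in\mathbb R^m\}$. For independent variables $\xi$ and $s$, write

$$
e(\xi,s)=(e_\xi,e_s)=E\,(\xi,\,s-\mathbf1).
$$

The kernel of $E$ is $\{(\xi,-A\xi)\}$. Therefore $e(\xi,s(\xi))=0$, and in general

$$
s(\xi-e_\xi)=s-e_s. \tag{16}
$$

Let $\mathcal Z$ be the set of $z=(\xi,s,v,y)$ with $\xi,v\in\mathbb R^d$ and $s,y\in\mathbb R^m_{\ge0}$. Define

$$
\mathcal B(\xi,s;v,y)=\langle y^0,s\rangle+\langle(v,y-y^0),e(\xi,s)\rangle,
$$

$$
\mathcal K=(\nabla_{\xi,s}\mathcal B,-\nabla_{v,y}\mathcal B),\qquad \mathcal F(z)=\mathcal K(z)+(F_0(\xi),0,0,0).
$$

The map $\mathcal K$ is affine, and its linear part is skew-symmetric with norm at most one. Thus $\mathcal F$ is monotone.

Put $v^*=-F_0(\xi^*)=A^\top(y^*-y^0)$ and $z^*=(\xi^*,s^*,v^*,y^*)$. Then $\mathcal F(z^*)=(0,y^*,0,0)$. Monotonicity gives

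$$
\langle\mathcal F(z),z-z^*\rangle\ge0\quad\text{for all }z\in\mathcal Z. \tag{17}
$$

*Step 3: the iteration.* Let $\lambda=\ln(3m)$ and $h=\frac16$. Let $\mathcal D$ be the Bregman divergence of

$$
\Phi(z)=\tfrac12\|\xi\|^2+\tfrac12\|v\|^2+\lambda^{-1}\big(\psi(s)+\psi(y)\big).
$$

Start at $z_0=0$. Given $z_t$, define $\tilde z_t\in\mathcal Z$ by

$$
\big\langle\nabla\Phi(\tilde z_t)-\nabla\Phi(z_t)+h\mathcal K(\tilde z_t)+h(F_0(\xi_t),0,0,0),\ z'-\tilde z_t\big\rangle\ge0
\quad\text{for all }z'\in\mathcal Z. \tag{18}
$$

Let $z_t^+$ equal $\tilde z_t$, except that $\xi_t^+=\tilde\xi_t-h\big(F_0(\tilde\xi_t)-F_0(\xi_t)\big)$. The three-point identity gives

$$
h\langle\mathcal F(\tilde z_t),\tilde z_t-z'\rangle\le
\mathcal D(z',z_t)-\mathcal D(z',\tilde z_t)-\tfrac12\|\tilde\xi_t-\xi_t\|^2+\langle\tilde\xi_t-\xi_t^+,\tilde\xi_t-\xi'\rangle.
$$

Expand the last product into squares and use $\|\tilde\xi_t-\xi_t^+\|\le\frac12\|\tilde\xi_t-\xi_t\|$. This yields

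$$
h\langle\mathcal F(\tilde z_t),\tilde z_t-z'\rangle\le\mathcal D(z',z_t)-\mathcal D(z',z_t^+). \tag{19}
$$

To solve (18), split the linear part of $\mathcal K$ into blocks $K_{ij}$, with index 1 for $(\xi,v)$ and index 2 for $(s,y)$. The equations for block 1 are linear. Eliminating them leaves (9) with

$$
M=\lambda\big(hK_{22}+h^2K_{12}^\top(I+hK_{11})^{-1}K_{12}\big).
$$

This matrix is monotone, has norm at most $\lambda$, and depends on neither $F$ nor $t$. It is computed once, along with $E$ and $(I+hK_{11})^{-1}$. The eliminated block is a $1$-Lipschitz function of the remaining one.

*Step 4: inexact steps.* We make $\ell$ iterations. Using Lemma 1, we compute points of $\mathcal Z$ within $\eta=c_0/(\lambda\ell)$ of $\tilde z_t$ and of $z_t^+$, and take the latter as $z_{t+1}$. Here $c_0$ is a small absolute constant. Since $\|\nabla_z\mathcal D(z',z)\|\le\|z-z'\|$ on $\mathcal Z$,

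$$
\mathcal D(z',z_{t+1})\le\mathcal D(z',z_t^+)+\eta\big(\|z_t^+-z'\|+\eta\big). \tag{20}
$$

By (8) and (14), $\mathcal D(z^*,0)\le C_0m$ for an absolute $C_0$. Suppose $\mathcal D(z^*,z_t)\le(C_0+t/\ell)m$. By (17) and (19), the same bound holds for $z_t^+$. With (7), this implies

$$
\|\xi_t^+\|+\|v_t^+\|\le C\sqrt m,\qquad \|s_t^+\|_1+\|y_t^+\|_1\le C\lambda m. \tag{21}
$$

Thus Lemma 1 applies with $N=C\lambda m$, and the iteration costs $\tilde O(n^2)$ operations. For small $c_0$, the error in (20) with $z'=z^*$ is at most $m/\ell$, which closes the induction. Also $\|\tilde\xi_t\|\le C\sqrt m$, because $\|\tilde\xi_t-\xi_t^+\|\le\|\xi_t^+-\xi_t\|$.

*Step 5: feasibility.* Let $\bar z$ be the mean of the computed approximations to $\tilde z_0,\dots,\tilde z_{\ell-1}$, and let $\bar e=e(\bar\xi,\bar s)$. The $v$- and $y$-blocks of (18) imply

$$
h\,e_\xi(\tilde z_t)=v_t^+-v_t,\qquad \lambda h\,e_s(\tilde z_t)\le\ln(\mathbf1+y_t^+)-\ln(\mathbf1+y_t).
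$$

These telescope up to $O(\eta)$ per step. By (21),

$$
\|\bar e_\xi\|\le C\sqrt m/\ell,\qquad \bar e_s\le(C/\ell)\mathbf1.
$$

Define the output by

$$
\xi^{\rm P}=\bar\xi-\bar e_\xi,\qquad \nu=\max_i\big((A\xi^{\rm P})_i-1\big)_+,\qquad \hat\xi=\frac{\xi^{\rm P}}{1+\nu}.
$$

Then $\hat\xi\in\mathcal P$ and $\|\hat\xi-\xi^*\|\le C\sqrt m$. By (16), $\nu\le C/\ell$.

*Step 6: accuracy.* Take $\xi'\in\mathcal P$ with $\mathcal E(\xi')\le C'm$. Constants in this step may depend on $C'$. For $z'=(\xi',s(\xi'),0,0)$, inequalities (8) and (15) give $\mathcal D(z',0)\le Cm$ and $\|\mathcal F(z')\|\le Cm$. Summing (19) and (20) and using monotonicity gives

$$
\langle\mathcal F(z'),\bar z-z'\rangle\le Cm/\ell.
$$

Since $\mathcal B$ is biaffine, (16) shows that

$$
\langle\mathcal K(z'),\bar z-z'\rangle
=\mathcal B(\bar\xi,\bar s;0,0)-\mathcal B(\xi',s(\xi');\bar v,\bar y)
=\langle y^0,s(\xi^{\rm P})-s(\xi')\rangle.
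$$

By (13), it follows that

$$
\langle F(\xi'),\xi^{\rm P}-\xi'\rangle=\langle\mathcal F(z'),\bar z-z'\rangle-\langle F_0(\xi'),\bar e_\xi\rangle\le Cm/\ell.
$$

Moreover, (13) and (15) give $\langle F(\xi'),-\xi'\rangle\le Cm$. Since $(1+\nu)(\hat\xi-\xi')=(\xi^{\rm P}-\xi')-\nu\xi'$, we conclude that

$$
\langle F(\xi'),\hat\xi-\xi'\rangle\le Cm/\ell. \tag{22}
$$

First apply (22) with $\xi'=\xi^*$. This shows that $\mathcal E(\hat\xi)\le Cm$ with an absolute constant. As $\mathcal E$ is convex, (22) then applies to $\xi'=(\hat\xi+\xi)/2$ whenever $\xi\in\mathcal P$ and $\mathcal E(\xi)\le m$. Choosing $\ell=\lceil C/\theta\rceil$ proves (6). ∎

## S3 Computational complexity

Both controllers use windows of $T$ samples. The anchor for sample $0$ is prepared offline and serves samples $0,\dots,2T-1$. For $j=T,2T,\dots$, the anchor and matrices for sample $j$ are computed in equal portions during samples $j,\dots,j+T-1$. They serve samples $j+T,\dots,j+2T-1$.

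### S3.1 Drifting data

*Proof of Theorem 1.* Put $\rho=2T\delta$ and factor $Q_j+\rho I=U^\top U$. Introduce $e,\zeta\in\mathbb R^m$ and set

$$
\xi=\big(Ux,\ e/\sqrt\rho,\ \sqrt\rho\,\zeta\big),\qquad \mathcal P_j=\{\xi:g_j(x)\le e\},
$$

$$
p=(-U^{-\top}q_j,0,0),\qquad r=6\sqrt\rho.
$$

These objects depend only on sample $j$.

The point $x=0$, $e=c_j+\rho\mathbf1$, $\zeta=0$ has all slacks equal to $\rho$. A ball of radius $\rho^{3/2}/(L+\rho)$ around it lies in $\mathcal P_j$, and its distance from $p$ is at most $(2L+\rho\sqrt m)/\sqrt\rho$. Lemma 3 therefore gives an anchor at $(p,r)$ in $\tilde O(n^\omega)$ operations.

Now let this anchor serve sample $k$. The differences $\Delta Q,\Delta q,\Delta G,\Delta c$, taken as sample $k$ minus sample $j$, have norm at most $\rho$. Define

$$
\mathcal L(x,e;\zeta)=\sigma_k(x)+\zeta^\top(e+\Delta G\,x+\Delta c).
$$

Let $F$ be its gradient in $\xi$, with the sign of the third block reversed. Since $0\preceq Q_k\preceq U^\top U$ and $\|U^{-1}\|\le\rho^{-1/2}$, the map $F$ is monotone and $(1+\sqrt2)$-Lipschitz. An evaluation costs $O(n^2)$ operations.

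Let $\xi^*$ correspond to $(\chi_k,e^*,\zeta_k)$, where $e^*=-\Delta G\chi_k-\Delta c$. It lies in $\mathcal P_j$. On $\mathcal P_j$, for every $\zeta$,

$$
\mathcal L(x,e;\zeta_k)\ge\sigma_k(x)+\zeta_k^\top g_k(x)\ge\sigma_k(\chi_k)=\mathcal L(\chi_k,e^*;\zeta).
$$

Thus $\xi^*$ is a saddle point, which gives the first condition in (5). The three blocks of $\xi^*-F(\xi^*)-p$ are

$$
U^{-\top}\big((\rho I-\Delta Q)\chi_k-\Delta q-\Delta G^\top\zeta_k\big),\qquad
e^*/\sqrt\rho-\sqrt\rho\,\zeta_k,\qquad \sqrt\rho\,\zeta_k.
$$

Their norms are at most $4\sqrt\rho$, $3\sqrt\rho$ and $\sqrt\rho$. Hence the second condition in (5) also holds.

Apply Theorem 4 with $\theta=\varepsilon/r^2$, and call its output $(x_k,\hat e,\hat\zeta)$. Put $w=\hat e+\Delta Gx_k+\Delta c$. Membership in $\mathcal P_j$ gives $g_k(x_k)\le w$.

Use (6) at $(\chi_k,e^*,\zeta')$ with $\|\zeta'\|\le2$. Such points have $\mathcal E\le9\rho\le r^2$, because the third block of $F(\xi^*)$ vanishes. Since $\mathcal L$ is quadratic, the left side of (6) equals $\mathcal L(x_k,\hat e;\zeta')-\mathcal L(\chi_k,e^*;\hat\zeta)$. Maximizing over $\zeta'$ gives

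$$
\sigma_k(x_k)-\sigma_k(\chi_k)+2\|w\|\le\varepsilon.
$$

On the other hand, $\sigma_k(x_k)-\sigma_k(\chi_k)\ge-\zeta_k^\top g_k(x_k)\ge-\|w\|$. Hence $\|w\|\le\varepsilon$, and both error bounds in (2) follow. Also $\|x_k-\chi_k\|\le Cr/\sqrt\rho\le C$.

The cost per sample is $\tilde O(n^\omega/T+n^2T\delta/\varepsilon)$. The choice $T=\lceil\sqrt{n^{\omega-2}\varepsilon/\delta}\,\rceil$ gives the stated bound.

Each output depends on the success of one anchor construction and one application of Theorem 4. A valid anchor works for all admissible later data, and every call uses fresh randomness. Failures therefore do not accumulate, even when the data depend on earlier outputs. ∎

### S3.2 Fixed constraints

*Proof of Theorem 2.* Change coordinates so that $Q=I$. Then $x\mapsto x-\nabla\sigma_k(x)$ is nonexpansive. Put

$$
p_k=\chi_k-\nabla\sigma_k(\chi_k),\qquad \hat p_k=x_k-\nabla\sigma_k(x_k),\qquad r=5T\delta.
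$$

Assumptions 2 give $\|p_{k+1}-p_k\|\le2\delta$. Suppose inductively that the earlier outputs are within $\delta$ of their minimizers. Then $\|\hat p_j-p_j\|\le\delta$ for those samples.

We use anchors at $(\hat p_j,r)$. The first is obtained offline from the second part of Lemma 3. Consecutive targets differ by at most $(2T+2)\delta\le r$, so each later anchor needs at most five centering steps.

If anchor $j$ serves sample $k$, then $\|p_k-\hat p_j\|\le(4T+1)\delta\le r$. Thus (5) holds for $F=\nabla\sigma_k$ and $\xi^*=\chi_k$. Apply Theorem 4 with $\theta=1/(50\kappa T^2)$. Its output $x_k$ is feasible. Strong convexity and (6) at $\xi=\chi_k$ give

$$
\frac{\|x_k-\chi_k\|^2}{2\kappa}\le\theta r^2=\frac{\delta^2}{2\kappa},
$$

which closes the induction.

The cost per sample is $\tilde O(n^\omega/T+\kappa n^2T^2)$. Take $T=\lceil(n^{\omega-2}/\kappa)^{1/3}\rceil$, and allow each call a failure probability of $\beta/(CK)$. ∎

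## S4 Real-time barrier analysis

*Proof of Theorem 3.* For the upper bound, use the controller of Section S3.1 with $T=\lceil\sqrt n\,\rceil$. Since internal computation is free, (9) can be solved exactly, which removes all randomness. Reading $Q_j$ and $G_j$ takes $2d$ products per window. The evaluations of $F$ take $O(T)$ products per sample.

For the lower bound, put $\ell=3N+1$, $\delta=1/(2\ell)$ and $L=3$. For orthonormal families $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$ in $\mathbb R^d$, define

$$
H=\ell^{-1/2}a_1b_1^\top+\sum_{i=2}^\ell a_i(b_i-b_{i-1})^\top,\qquad y=a_1/\ell.
$$

Then $\|H\|\le2$, and the unit vector $\ell^{-1/2}\sum_ib_i$ solves $Hx=y$. If $x\perp b_\ell$, then

$$
\Big\langle\sqrt\ell\,a_1+\sum_{i\ge2}a_i,\ Hx-y\Big\rangle=-\ell^{-1/2},
\qquad\text{so}\qquad \|Hx-y\|\ge\frac1{\sqrt2\,\ell}>\delta. \tag{23}
$$

Take zero cost and the constraints $H_kx=y_k$. Over samples $0,\dots,6\ell$, increase $H_k$ linearly from $0$ to $H$, keeping $y_k=0$. Over the next three samples, increase $y_k$ linearly to $y$. Written as pairs of inequalities, these problems satisfy Assumptions 1 with zero multipliers, and $\|g_k(x)_+\|=\|H_kx-y_k\|$.

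We choose the two families as the controller runs. Each new vector is taken orthogonal to its predecessors and to all query vectors submitted so far.

Answer every product up to sample $6\ell$ with zero, and then choose $a_1$. At most $3N=\ell-1$ products remain. On receiving the $i$-th of them, choose $b_i$ and $a_{i+1}$. The answer is then determined, because all later vectors will be orthogonal to this query.

After the controller outputs $x_{6\ell+3}$, complete both families with $b_\ell\perp x_{6\ell+3}$. There is room to do so, since

$$
(6\ell+4)N+\ell+1=18N^2+13N+2\le33N^2\le d.
$$

All answers agree with the completed instance. By (23), the last output violates the constraints by more than $\delta$. ∎

## References

1. Hu, T. & Haddadin, S. Optimal control without optimization. arXiv:2502.09322 (2025).
2. Diehl, M., Bock, H. G. & Schlöder, J. P. A real-time iteration scheme for nonlinear optimization in optimal feedback control. *SIAM J. Control Optim.* **43**, 1714–1736 (2005).
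3. Simonetto, A., Dall'Anese, E., Paternain, S., Leus, G. & Giannakis, G. B. Time-varying convex optimization: time-structured algorithms and applications. *Proc. IEEE* **108**, 2032–2048 (2020).
4. Ferreau, H. J., Bock, H. G. & Diehl, M. An online active set strategy to overcome the limitations of explicit MPC. *Int. J. Robust Nonlinear Control* **18**, 816–830 (2008).
5. Stellato, B., Banjac, G., Goulart, P., Bemporad, A. & Boyd, S. OSQP: an operator splitting solver for quadratic programs. *Math. Program. Comput.* **12**, 637–672 (2020).
6. Yıldırım, E. A. & Wright, S. J. Warm-start strategies in interior-point methods for linear programming. *SIAM J. Optim.* **12**, 782–810 (2002).
7. Cohen, M. B., Lee, Y. T. & Song, Z. Solving linear programs in the current matrix multiplication time. *J. ACM* **68** (2021).
8. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026).
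9. Alman, J. *et al.* More asymmetry yields faster matrix multiplication. In *Proc. SODA* (2025).
10. Bunch, J. R. & Hopcroft, J. E. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.* **28**, 231–236 (1974).
11. Wright, S. J. *Primal-Dual Interior-Point Methods* (SIAM, 1997).
12. Carmon, Y., Jin, Y., Sidford, A. & Tian, K. Coordinate methods for matrix games. In *Proc. FOCS* (2020).
13. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38**, 431–446 (2000).
14. Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **15**, 229–251 (2004).
15. Doikov, N., Chayti, E. M. & Jaggi, M. Second-order optimization with lazy Hessians. In *Proc. ICML* (2023).
16. Nemirovsky, A. S. Information-based complexity of linear operator equations. *J. Complexity* **8**, 153–175 (1992).
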